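\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\D}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf On the trade-off between time and data\\ for learning unions of subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A union of $k$ subspaces in dimension $d$ can be PAC learned from $\O(d)$ noise-free examples in exponential time, or from $\O(d^k)$ examples in polynomial time. For every fixed $k\geq 2$, we determine what is possible in between. We give a distribution-free algorithm that runs in time $2^{\O(d^\tau)}$ with $d^{k-(k-1)\tau}$ examples, up to logarithmic factors, over any finite field or the rationals. Over the binary field, no learner achieves a smaller exponent unless parities with low noise can be learned much faster than is currently known. Over the reals, we prove the same lower bound for low-degree polynomial tests.
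\end{abstract}

\section{Introduction}
\label{sec:intro}

When fitting a model is intractable, a common remedy is to fit a larger model that is linear in its parameters, at the price of more data. This is how $k$-term DNF formulas \cite{Pitt88}, products of two halfspaces \cite{Blum92} and unions of subspaces \cite{Vidal05} are handled in polynomial time. Decatur, Goldreich and Ron \cite{Decatur00} raised the question of whether efficient learners really need such additional data. Shalev-Shwartz, Shamir and Tromer \cite{Shalev12} asked more generally how the running time of learning depends on the number of examples, and left lower bounds for natural problems open. We are interested in a complete answer for a natural class in the noise-free PAC model, i.e., in matching bounds along the whole trade-off.

Let $[n]=\{1,\dots,n\}$ and let $\F$ be a finite field or $\Q$. The integer $k\geq 2$ is fixed throughout, and the constants in $\O(\cdot)$ may depend on it. Running times omit factors that are polynomial in the bit size of the field elements.

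\begin{problem}[Learning a union of subspaces]\label{pb:learn}
Let $V_1,\dots,V_k$ be unknown linear subspaces of $\F^d$, and give the label $y=1$ to the points of $V_1\cup\dots\cup V_k$ and the label $y=0$ to all others. Given $m$ labeled points drawn independently from an unknown distribution, output, with probability at least $1-\delta$, a classifier whose error under that distribution is at most $\epsilon$.
\end{problem}

The classifier can be any program, and the running time of a learner includes one evaluation of it. Unless stated otherwise, $\epsilon=1/4$ and $\delta=1/2$. Affine subspaces are covered by adding a constant coordinate. Over $\F_2$, the targets are then the $k$-term DNF formulas whose literals are parities.

There are two classical ways to solve Problem~\ref{pb:learn}. The first one tries every partition of the positive examples into $k$ groups, until the spans of the groups avoid the negative examples. Since the VC dimension of the class is $\Theta(d)$, this needs $\O(d)$ examples \cite{Blumer89}, but it takes time $2^{\O(d)}$. The second one is linearization. It maps each point to the vector of its monomials of degree $k$, and predicts $1$ when this vector is in the span of those of the positive examples. This takes polynomial time, but it uses on the order of $d^k$ examples.

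Earlier lower bounds do not tell whether the exponent $k$ is needed, nor what happens between these two extremes. Gaps between the statistical and the computational sample complexity are known for classes built for the purpose, from cryptographic primitives \cite{Decatur00,Servedio00,Shalev12} or from NP-hard problems \cite{Blanc25}. For natural problems, they are known in the presence of noise, as in sparse PCA \cite{Berthet13} and in the agnostic learning of halfspaces over sparse vectors \cite{Daniely13}. Without noise, the reductions of \cite{Daniely21} give a conditional lower bound for $k$-term DNF, and thus for Problem~\ref{pb:learn}, whose exponent grows with $k$ at an unspecified rate. On the algorithmic side, intermediate trade-offs are known for random instances. They are proved for the refutation of random constraint satisfaction problems \cite{Raghavendra17}, and derived under heuristic rank assumptions for polynomial systems \cite{Courtois00,Sun20}. Mixtures of two subspaces over a finite field are studied in \cite{Chen21}, with points that are uniform in each subspace. These analyses do not cover arbitrary distributions.

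We show that, in time $2^{\O(d^\tau)}$ with $0<\tau<1$, the right number of examples is
\begin{equation}\label{eq:curve}
	m = d^{\,k-(k-1)\tau+o(1)} .
\end{equation}
The lower bound is proved in Sect.~\ref{sec:hard}, over $\F_2$ and for all learners, from the hardness of learning parities with low noise. It includes the optimality of the exponent $k$ in polynomial time. The matching algorithm is given in Sect.~\ref{sec:algo}. It makes no assumption on the data, and relies on a halving argument in which the dimension of a space of polynomials replaces the number of consistent hypotheses. To our knowledge, this is the first natural class for which the whole trade-off is determined in the noise-free PAC model. Section~\ref{sec:real} considers real data, for which we prove the lower bound only in a restricted model of computation.

\section{Hardness with few examples}
\label{sec:hard}

If P${}={}$NP, then $\O(d)$ examples suffice in polynomial time, so a lower bound has to be conditional. Ours is based on the following problem.

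\begin{problem}[Learning parity with noise, LPN$(n,\eta)$]\label{pb:lpn}
An oracle returns independent pairs $(\g a,\g a^T\g s+e)$, where $\g s\in\F_2^n$ is unknown, $\g a$ is uniform in $\F_2^n$, and $e\in\F_2$ is independent of $\g a$ and equals $1$ with probability $\eta$. Find $\g s$ with probability at least $2/3$.
\end{problem}

\begin{assumption}\label{ass:lpn}
For all constants $0<\gamma'<\gamma<1$, no algorithm solves LPN$(n,n^{\gamma-1})$ in time $2^{\O(n^{\gamma'})}$.
\end{assumption}

Drawing sets of $n$ equations until one is free of noise solves LPN$(n,n^{\gamma-1})$ in time $2^{\O(n^\gamma)}$. The assumption says that the power $\gamma$ cannot be lowered, and no known algorithm lowers it (see \cite{Esser17}). The hardness of LPN with low noise is commonly assumed in cryptography, with $\eta$ of order $n^{-1/2}$ in \cite{Alekhnovich03} and as small as $(\log^2 n)/n$ in \cite{Brakerski19}.

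\begin{theorem}\label{thm:hard}
Consider Problem~\ref{pb:learn} over $\F_2$, or its restriction to unions of $k$ hyperplanes over $\F_{2^k}$.
\begin{enumerate}
\item[(a)] Let $0<\mu<k$. If LPN$(n,n^{-\mu/k})$ cannot be solved in polynomial time, then no polynomial-time learner succeeds with $\O(d^\mu)$ examples.
\item[(b)] Let $0<\tau<1$ and $\mu<k-(k-1)\tau$. Under Assumption~\ref{ass:lpn}, no learner running in time $2^{\O(d^\tau)}$ succeeds with $\O(d^\mu)$ examples.
\end{enumerate}
\end{theorem}

Both parts follow from one reduction. As in \cite{Kearns94}, the examples are encryptions of their labels and the target is the decryption function. We encrypt each label $k^2$ times, so that a union of $k$ subspaces decrypts correctly unless at least $k$ equations are noisy.

\begin{proposition}\label{prop:reduction}
Let $d=k^2(n+1)$ and $\beta=(k\eta)^k\leq 1/20$. If either problem of Theorem~\ref{thm:hard} can be solved in dimension $d$ with $m$ examples in time $t\geq m$, then LPN$(n,\eta)$ can be solved in time $e^{\O(\beta m)}(td)^{\O(1)}$.
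\end{proposition}

\begin{proof}
To generate an example, draw a uniform bit $y$ and $k^2$ oracle pairs indexed by $(i,j)\in[k]^2$. Add $1+y$ to the last bit of each pair, and concatenate the results into
$$
	\g x=(\g a_{ij},c_{ij})_{(i,j)\in[k]^2}\in\F_2^d,\qquad c_{ij}=\g a_{ij}^T\g s+e_{ij}+1+y .
$$
Let $\D$ be the law of $(\g x,y)$, and define the subspaces
$$
	V_i=\left\{\g x\in\F_2^d :\ c_{ij}+\g a_{ij}^T\g s=0 \mbox{ for all } j\in[k]\right\},\quad i\in[k].
$$
If $\omega_1,\dots,\omega_k$ is a basis of $\F_{2^k}$ over $\F_2$, then $V_i$ is also the set of binary points of the hyperplane $\sum_j\omega_j(c_{ij}+\g a_{ij}^T\g s)=0$ of $\F_{2^k}^d$. Thus, the rest of the proof applies to both problems.

Call the example \emph{correct} if $y$ is the label that $V_1\cup\dots\cup V_k$ gives to $\g x$. An example with $y=1$ is incorrect only if every row of the array $(e_{ij})$ contains a one, which has probability at most $(k\eta)^k$. An example with $y=0$ is incorrect only if some row consists of ones, which has probability at most $k\eta^k$. Hence, an example is incorrect with probability at most $\beta$. The law $\D'$ of an example conditioned on being correct defines a valid instance of Problem~\ref{pb:learn}.

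Run the learner on $m$ examples from $\D$. Stop the learner, and every later evaluation of its output, after $t$ steps, with default output $0$. With probability at least $(1-\beta)^m\geq e^{-2\beta m}$, all the examples are correct, and given this event they are independent with law $\D'$. Therefore, with probability at least $e^{-2\beta m}/2$, the output has error at most $1/4$ under $\D'$, and thus at most $1/4+\beta\leq 0.3$ under $\D$.

Repeat this $R=\lceil 6e^{2\beta m}\rceil$ times. With probability at least $1-e^{-3}>0.95$, one of the outputs has error at most $0.3$. By Hoeffding's inequality, $\O(\log R)$ fresh examples estimate all $R$ errors to within $0.05$ with probability at least $0.95$. The classifier $h$ with the smallest estimate then has error at most $0.4$ under $\D$.

It remains to recover each bit $s_l$. Draw $(\g x,y)$ from $\D$, and let $\g x'$ be obtained by flipping the $l$th bit of every $\g a_{ij}$. The new vectors $\g a'_{ij}$ are still uniform and independent of $y$ and of the noise, and
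$$
	c_{ij}={\g a'_{ij}}^T\g s+e_{ij}+1+(y+s_l).
$$
So $(\g x',y+s_l)$ has law $\D$, and $h(\g x')+y=s_l$ with probability at least $0.6$. A majority vote over $\O(\log n)$ draws for each $l$ yields $\g s$ with probability at least $0.95$. The whole procedure succeeds with probability at least $0.85$ and runs in the claimed time.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
For (a), take $\eta=n^{-\mu/k}$. Then $\beta\to0$ and $\beta m=\O(1)$, so Proposition~\ref{prop:reduction} turns a polynomial-time learner into a polynomial-time algorithm for LPN.

For (b), choose $\gamma\in(\tau,1)$ with $\mu<k-(k-1)\gamma$, and take $\eta=n^{\gamma-1}$. Then $\beta\to 0$ and $\beta m=\O(n^{\mu+k(\gamma-1)})$, where $\mu+k(\gamma-1)<\gamma$. Proposition~\ref{prop:reduction} gives an algorithm running in time $2^{\O(n^{\gamma'})}$ with $\gamma'=\max\{\tau,\ \mu+k(\gamma-1)\}<\gamma$, which contradicts Assumption~\ref{ass:lpn}.
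\end{proof}

\begin{remark}
If LPN$(n,(\log^2 n)/n)$ cannot be solved in polynomial time, the proof of (a) rules out polynomial-time learners with $\O(d^k/\log^{2k}d)$ examples. Linearization is then optimal up to a polylogarithmic factor.
\end{remark}

\section{A matching algorithm}
\label{sec:algo}

We next show that every point of the curve~\eqref{eq:curve} is attained. The position on the curve is set by an integer $L$, with $L=1$ corresponding to linearization.

\begin{theorem}\label{thm:algo}
For every $L\in[d]$, Problem~\ref{pb:learn} can be solved with
$$
	m=\O\left(\frac1\epsilon\left(\frac{d^k}{L^{k-1}}+\log\frac1\delta\right)\right)
$$
examples, in time polynomial in $m$ and $(6d/L)^L$.
\end{theorem}

We prove a stronger statement in the online model \cite{Littlestone88}, where the points arrive in an arbitrary order and each label must be predicted before it is revealed. Theorem~\ref{thm:algo} is obtained by combining Theorem~\ref{thm:online} below with the following conversion.

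\begin{proposition}[Littlestone \cite{Littlestone89}]\label{prop:batch}
Suppose that a deterministic online algorithm changes its classifier only after a mistake, and makes at most $B$ mistakes on every sequence labeled by a member of a class. Then the class can be learned from $\O((B+\log(1/\delta))/\epsilon)$ examples, by running the algorithm on a part of them and selecting one of its classifiers on the rest.
\end{proposition}

Let $\g u_1,\dots,\g u_k$ be vectors of $d$ indeterminates each. To every point $\g x\in\F^d$ we attach the product of linear forms
$$
	f_{\g x}=\prod_{j=1}^k \g u_j^T\g x .
$$
All polynomials are formal, even when $\F$ is finite. For $l\geq 0$, let $S_l$ be the space of polynomials of total degree at most $kl$ in these $kd$ indeterminates.

A \emph{state} is a pair $(P,N)$ of lists of points with $|N|\leq L$. These lists will hold the positive and the negative points on which a mistake was made, and $P+\g x$ denotes the list $P$ with $\g x$ appended. A state defines two subspaces of $S_L$,
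$$
	J(P)=\sum_{\g x\in P} f_{\g x}\,S_{L-1},\qquad
	W(N)=\Big(\prod_{\g x\in N} f_{\g x}\Big)\, S_{L-|N|},
$$
and the integer
\begin{equation}\label{eq:rank}
	r(P,N)=\dim\big(W(N)+J(P)\big)-\dim J(P).
\end{equation}
The space $J(P)$ is the row space of a Macaulay matrix, as in the XL method for polynomial systems \cite{Courtois00}. The product in $W(N)$ is the one used to count zero patterns in \cite{Ronyai01}. We will not need to know the rank of the Macaulay matrix, because the next two lemmas show that $r(P,N)$ behaves like a number of consistent hypotheses.

\begin{lemma}\label{lem:sound}
If all the points of $P$ and none of the points of $N$ belong to $V_1\cup\dots\cup V_k$, then $r(P,N)\geq 1$.
\end{lemma}

\begin{proof}
Choose matrices $\g A_j\in\F^{d\times d}$ with $V_j=\ker \g A_j$. Let $\phi$ be the ring homomorphism that substitutes $\g A_j^T\g u_j$ for $\g u_j$, $j\in[k]$. Then $\phi(f_{\g x})=\prod_j \g u_j^T\g A_j\g x$. A polynomial ring over a field has no zero divisors, so $\phi(f_{\g x})=0$ if and only if $\g x$ lies in some $V_j$. Hence, $\phi$ vanishes on $J(P)$ but not at $\prod_{\g x\in N}f_{\g x}$, which is an element of $W(N)$. Thus, $W(N)\not\subset J(P)$.
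\end{proof}

\begin{lemma}\label{lem:split}
If $|N|<L$, then, for every $\g x\in\F^d$,
$$
	r(P+\g x,N)+r(P,N+\g x)\leq r(P,N).
$$
\end{lemma}

\begin{proof}
Let $g=\prod_{\g z\in N}f_{\g z}$, so that $W(N+\g x)=g f_{\g x}S_{L-|N|-1}$. Since $f_{\g x}S_{L-|N|-1}\subset S_{L-|N|}$, this space is contained in $W(N)$. Since $gS_{L-|N|-1}\subset S_{L-1}$, it is also contained in $J(P+\g x)$. Therefore, the kernel of the natural surjection
$$
	\big(W(N)+J(P)\big)/J(P)\ \longrightarrow\ \big(W(N)+J(P+\g x)\big)/J(P+\g x)
$$
contains $\big(W(N+\g x)+J(P)\big)/J(P)$. These three quotients have dimensions $r(P,N)$, $r(P+\g x,N)$ and $r(P,N+\g x)$, respectively.
\end{proof}

Plain halving cannot be applied to $r$, because each point added to $N$ consumes a part of the degree, and there is room for only $L$ of them. We thus treat the two kinds of mistakes asymmetrically, as Helmbold, Littlestone and Long \cite{Helmbold00} do for finite classes. Set
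$$
	M=\left\lceil (6d)^k/L^{k-1}\right\rceil,\qquad \sigma=M-|P|,\qquad \lambda=L-|N|,
$$
and call a state \emph{admissible} if $\sigma\geq0$, $\lambda\geq 0$ and
\begin{equation}\label{eq:invariant}
	1\leq r(P,N)<\binom{\sigma+\lambda}{\lambda}.
\end{equation}
The binomial coefficient then exceeds $1$, so an admissible state has $\sigma\geq 1$ and $\lambda\geq1$. Such a state classifies points by the rule
\begin{equation}\label{eq:rule}
	h_{P,N}(\g x)=1\quad\Leftrightarrow\quad r(P,N+\g x)<\binom{\sigma+\lambda-1}{\lambda-1}.
\end{equation}
To \emph{update} the state at $\g x$ means to append $\g x$ to $N$ if $h_{P,N}(\g x)=1$, and to $P$ otherwise.

\begin{proposition}\label{prop:invariant}
The empty state is admissible. Updating an admissible state at any point gives a state that is admissible or has $r=0$.
\end{proposition}

\begin{proof}
For the empty state, $L\leq d$ and $2e<6$ give
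$$
	1\leq r=\dim S_L=\binom{kd+kL}{kL}\leq\left(\frac{e(d+L)}{L}\right)^{kL}
	<\left(\frac{6d}{L}\right)^{kL}\leq\left(\frac ML\right)^{L}\leq\binom{M+L}{L}.
$$
For an update, we only have to check the upper bound in~\eqref{eq:invariant}. If $h_{P,N}(\g x)=1$, then $\lambda$ decreases by one and the required bound is the inequality in~\eqref{eq:rule}. If $h_{P,N}(\g x)=0$, then $\sigma$ decreases by one, and Lemma~\ref{lem:split} and Pascal's rule give
$$
	r(P+\g x,N)\leq r(P,N)-r(P,N+\g x)
	<\binom{\sigma+\lambda}{\lambda}-\binom{\sigma+\lambda-1}{\lambda-1}
	=\binom{\sigma-1+\lambda}{\lambda}.
$$
\end{proof}

\begin{theorem}\label{thm:online}
Consider the algorithm that starts from the empty state, predicts with~\eqref{eq:rule}, and updates the state at every point on which it errs. On any sequence labeled by a union of $k$ subspaces, it errs on fewer than $M$ positive points and fewer than $L$ negative points. Each prediction takes time $(6d/L)^{\O(L)}$.
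\end{theorem}

\begin{proof}
Only positive points enter $P$ and only negative points enter $N$. By Lemma~\ref{lem:sound}, $r$ never vanishes, and by Proposition~\ref{prop:invariant} the state is always admissible. Hence, $|P|<M$ and $|N|<L$ at all times.

Let $H=(6d/L)^{kL}$. We have seen that $\dim S_L<H$, and $M\leq(6d)^k\leq H$ because $(6d/L)^L$ increases with $L$ on $[1,d]$. Each space in~\eqref{eq:rank} is spanned by at most $(M+1)H$ polynomials, each of which is a monomial times a product of at most $kL$ linear forms with coefficients taken from the data. So a prediction amounts to two rank computations on explicit matrices of size $H^{\O(1)}$, whose entries have polynomial bit size.
\end{proof}

Since $L\leq M$, the total number of mistakes is $\O(d^k/L^{k-1})$, and Theorem~\ref{thm:algo} follows. Together with Theorem~\ref{thm:hard}, it gives the precise meaning of~\eqref{eq:curve}.

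\begin{corollary}\label{cor:curve}
For $0<\tau<1$, Problem~\ref{pb:learn} can be solved in time $2^{\O(d^\tau)}$ with $\O(d^{k-(k-1)\tau}\log^{k-1}d)$ examples. Over $\F_2$ and under Assumption~\ref{ass:lpn}, the exponent $k-(k-1)\tau$ cannot be lowered.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:algo} with $L=\lceil d^\tau/\log d\rceil$, and Theorem~\ref{thm:hard}(b).
\end{proof}

\begin{remark}
With a large constant $L$, the running time is polynomial and $c\,d^k$ examples suffice for any prescribed $c>0$ and all large $d$. This applies in particular to $k$-term DNF formulas. The lower bound of Sect.~\ref{sec:hard} uses parities and does not apply to that subclass.
\end{remark}

The algorithm also extends to noise-free mixed linear regression, where no negative example is ever observed.

\begin{corollary}\label{cor:regression}
Let $\g w_1,\dots,\g w_k\in\Q^{d-1}$ be unknown, and let $(\g x_t,y_t)_{t\geq1}$ be any sequence with $y_t\in\{\g w_1^T\g x_t,\dots,\g w_k^T\g x_t\}$. Assume that all numerators and denominators in the $\g w_j$, $\g x_t$ and $y_t$ are less than a known $2^b$ in absolute value. For every $L\in[d]$, there is a randomized algorithm that, given $\g x_t$, lists at most $k$ values in expected time $(6d/L)^{\O(L)}b^{\O(1)}$, and whose list misses $y_t$ at most $\O(d^k/L^{k-1})$ times.
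\end{corollary}

\begin{proof}
Pick a prime $p$ between $2^{2b+1}$ and $2^{2b+2}$. All the data can be reduced modulo $p$, and $y_t$ is recovered from its residue by rational reconstruction \cite{Gathen13}. So we work over $\F_p$. The points $(\g x_t,y_t)$ lie in a union of $k$ hyperplanes, which contains at most $k$ points $(\g x,y)$ for each $\g x$.

We apply a weighted majority vote \cite{Littlestone94} to a pool of states. The pool starts with the empty state of weight $1$, and any state with $r=0$ is dropped. Given $\g x$, each state proposes the set $Y=\{y: h_{P,N}(\g x,y)=1\}$. While some state has $|Y|>k$, choose $k+1$ values $y\in Y$ and replace the state by its $k+1$ updates at the points $(\g x,y)$, which share its weight equally. Each replacement lengthens $N$, so this terminates and the pool never has more than $(k+1)^L$ states. Then list the values that are proposed by more than a fraction $k/(k+1)$ of the total weight. Since each state proposes at most $k$ values, at most $k$ values are listed. If $y_t$ is not listed, update at $(\g x_t,y_t)$ every state that did not propose $y_t$, and halve its weight.

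Each miss multiplies the total weight by at most $1-1/(2k+2)$. In each replacement, at least one of the $k+1$ points is negative. Therefore, the pool always contains a state that satisfies the hypothesis of Lemma~\ref{lem:sound}. This state is admissible, so its weight is at least $(k+1)^{-L}2^{-M}$. The number of misses is thus at most $(2k+2)(M\ln 2+L\ln(k+1))$.

It remains to compute $Y$. Up to a constant, $r(P,N+(\g x,y))$ is the rank of a matrix whose entries are polynomials of degree at most $k$ in $y$. Fraction-free elimination gives its rank over $\F_p(y)$ and a nonzero minor of that order. If this rank satisfies~\eqref{eq:rule}, then $Y=\F_p$. Otherwise, $Y$ is contained in the set of roots of the minor, which can be found in expected polynomial time \cite{Gathen13} and tested one by one.
\end{proof}

\section{Real data}
\label{sec:real}

The reduction of Sect.~\ref{sec:hard} is specific to finite fields. Over the reals, we instead bound the power of polynomial tests, for which degree $D$ is commonly used as a proxy for time $2^{D}$, up to logarithmic factors in the exponent \cite{Kunisky19}. The bound also covers products of $k$ halfspaces, i.e., targets for which $y=1$ if and only if $\prod_{j=1}^k\g w_j^T\g x>0$. These have VC dimension $\O(d)$, and linear programming on monomials learns them from $\O(d^k)$ examples, as in \cite{Blum92} for $k=2$.

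Let $\E_0$ refer to $m$ independent examples in which $\g x_i$ is standard Gaussian in $\R^d$ and $y_i$ is an independent uniform bit. Any successful learner distinguishes its input from such data, by testing its classifier on a constant number of additional examples.

\begin{theorem}\label{thm:real}
Let $1\leq D\leq d/700$ and $\zeta=2ek\,64^k\,mD^{k-1}/d^k\leq 1/2$. There is a random choice of a union of $k$ hyperplanes of $\R^d$ and of a distribution of points with the following property. If $\E_1$ refers to $m$ examples of this instance, and $F$ is a function of the sample that is a polynomial of degree at most $D$ in $(\g x_1,\dots,\g x_m)$ for each value of the labels, then
$$
	|\E_1F-\E_0F|\leq 5\sqrt{\zeta\,\mathrm{Var}_0(F)} .
$$
The same holds for products of $k$ halfspaces.
\end{theorem}

We hide a moment-matching distribution in a random plane, following \cite{Diakonikolas17}, and use the Hermite expansion as in \cite{Kunisky19}.

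\begin{proof}
Let $\nu$ be the law of the point of $\R^2$ whose norm $\rho$ is that of a standard Gaussian vector and whose angle $\theta$ is independent of $\rho$ and equal to $j\pi/k$, with $j$ uniform in $[2k]$. It is supported on $k$ lines. Draw $\g U\in\R^{d\times2}$ uniformly among the matrices with orthonormal columns. Call a point \emph{planted} if $\g U^T\g x$ has law $\nu$ and the orthogonal component of $\g x$ is an independent standard Gaussian. To generate an example, draw a uniform bit $y$, and let $\g x$ be planted if $y=1$ and standard Gaussian otherwise. Almost surely, $y=1$ exactly when $\g U^T\g x$ lies on one of the $k$ lines, which defines a union of $k$ hyperplanes.

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\R^2$, and set $\ell_t=\sum_{|\alpha|=t}(\E_\nu H_\alpha)H_\alpha$. The average of a trigonometric polynomial of degree less than $2k$ over $2k$ equally spaced angles equals its mean over the circle. So $\nu$ has the Gaussian moments up to degree $2k-1$, and $\ell_t=0$ for $0<t<2k$. Moreover, $\sum_{|\alpha|=t}H_\alpha^2$ is invariant under rotations, and thus has the same mean under $\nu$ as under the Gaussian law. By Jensen's inequality, the Gaussian norm of $\ell_t$ satisfies $\|\ell_t\|^2\leq t+1\leq 2^t$.

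The labels have the same law under $\E_0$ and $\E_1$. Condition on them, and let $I$ be the set of planted indexes. Then $\E_1F-\E_0F=\langle F-\E_0F,\Lambda\rangle$, where
$$
	\Lambda=\sum_{(t_i)_{i\in I}:\ 0<\sum_i t_i\leq D}\ \E_{\g U}\prod_{i\in I}\ell_{t_i}(\g U^T\g x_i),
$$
and the terms of this sum are orthogonal. Let $\g U'$ be an independent copy of $\g U$ and $\g Q=\g U^T\g U'$. Identifying $\ell_t$ with a symmetric tensor of order $t$ gives
$$
	\big|\langle \ell_t(\g U^T\cdot),\ell_t({\g U'}^T\cdot)\rangle\big|
	=|\langle \ell_t,\g Q^{\otimes t}\ell_t\rangle|\leq 2^t\|\g Q\|^t .
$$
Each entry of $\g Q$ is distributed as a coordinate of a uniform unit vector, whose moment of order $2t$ is at most $(2t-1)!!/d^t\leq (t/d)^t$. Since $\|\g Q\|$ is at most twice the largest of the four entries in absolute value, we get $\E\|\g Q\|^t\leq 4\cdot 2^t(t/d)^{t/2}$.

Now group the terms of $\Lambda$ by the number $s$ of nonzero $t_i$ and by $t=\sum_it_i$. There are at most $\binom ms2^t$ terms in each group, and they vanish unless $t\geq 2ks$. Hence,
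$$
	\|\Lambda\|^2\leq\sum_{1\leq s\leq D/(2k)}\binom ms\sum_{t=2ks}^D4\left(\frac{64t}{d}\right)^{t/2}.
$$
The ratio of consecutive terms of the inner sum is at most $\sqrt{64eD/d}\leq 1/2$. With $\binom ms\leq(em/s)^s$ and $2ks\leq D$, this yields
$$
	\|\Lambda\|^2\leq 8\sum_{1\leq s\leq D/(2k)}\left(\frac{em}{s}\left(\frac{128ks}{d}\right)^k\right)^s
	\leq 8\sum_{s\geq1}\zeta^s\leq16\zeta .
$$
The Cauchy--Schwarz inequality and an average over the labels prove the first claim, with the constant $4$ in place of $5$.

For products of halfspaces, plant every point, but use the angle $\theta=j\pi/k+(-1)^j(2y-1)\varphi$ with $0<\varphi<\pi/k$. Then $\sin(k\theta)=(2y-1)\sin(k\varphi)$, and
$$
	\rho^k\sin(k\theta)=2^{k-1}\prod_{l=0}^{k-1}\rho\sin(\theta+l\pi/k)
$$
is a product of $k$ linear forms in $\g x$. So the labels are those of a product of $k$ halfspaces. As $\varphi\to0$, $\E_1F$ tends to its value for $m$ planted points with independent labels, to which the computation above applies with $I=[m]$. The functions $F$ form a finite-dimensional space, so the convergence is uniform over those with $\E_0F=0$ and $\mathrm{Var}_0(F)=1$. The bound thus holds with the constant $5$ when $\varphi$ is small enough.
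\end{proof}

\begin{remark}
Theorem~\ref{thm:real} is unconditional, and its threshold $d^k/D^{k-1}$ has the same form as the sample size in Theorem~\ref{thm:algo}. However, it is not a lower bound for all algorithms. Algebraic methods can outperform polynomial tests on noise-free problems \cite{Zadik22}, and the algorithm of Sect.~\ref{sec:algo} is not itself such a test.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Unions of $k$ subspaces can be learned under any distribution from $\O(d^k/L^{k-1})$ examples in time $(6d/L)^{\O(L)}$. Over the binary field, lowering the exponent at any point of this trade-off would give a faster algorithm for learning parities with low noise. Under Assumption~\ref{ass:lpn}, the amount of time that additional data can save is therefore known over the whole range from $d$ to $d^k$ examples. Two questions remain for real data: whether the lower bound follows from a standard hardness assumption, and whether the algorithm extends from unions of hyperplanes to products of halfspaces.

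\end{document}
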